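# THE OPTIMAL ORDER OF BV REGULARIZATION FOR A PLANAR PROBLEM OF CONTROL IN THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Key Words:** Optimal Control, Bounded Variation Functions, Laminates, Quasiconformal Mappings.

**AMS Subject Classification:** 49J20, 49J45, 35J25, 30C62.

**Abstract.** We consider the Dirichlet problem $-\operatorname{div}(u\nabla y)=f$ in a bounded Lipschitz domain of the plane, with $f$ bounded and $0<a\le u\le b$. We prove that, for every $\kappa>0$, the state of any measurable coefficient lies within $CR^{-1+\kappa}$, in $L^1$, of the state of a coefficient with the same bounds and total variation at most $R$. Consequently, for bounded targets, a BV regularization with weight $\beta$ raises the value of the tracking problem by at most $C\beta^{1/2-\kappa}$, even if the unregularized problem has no solution. The contrast $b/a$ is arbitrary and no source condition is assumed. If $f\neq0$, the exponents $1$ and $1/2$ cannot be improved in estimates that are uniform over the coefficients and over bounded sets of targets.

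## 1 A regularized control problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $f\in L^\infty(\Omega)$ and $0<a<b$. For $u$ in $K=\{u\in L^\infty(\Omega):a\le u\le b\}$, let $y_u\in H^1_0(\Omega)$ solve
$$-\operatorname{div}(u\nabla y)=f. \tag{1}$$
Casas, Kunisch and Pola [6] studied the problem
$$(\mathcal{OC})\qquad V(\beta)=\min_{u\in K\cap BV(\Omega)}J(u)+\beta\int_\Omega|\nabla u|,\qquad J(u)=\int_\Omega|y_u-y_d|^2dx .$$
They proved that it has a solution for every $\beta>0$. The infimum $V(0)=\inf_KJ$ is in general not attained; see Murat [14]. The BV seminorm was proposed in [6] as a way to restore existence without regularizing too much. Our purpose is to measure how much it changes the problem. This amounts to asking how much variation a coefficient needs in order to imitate an arbitrary one.

**Theorem 1.1** *For every $\kappa>0$ there is $C=C(\Omega,a,b,\kappa)$ such that, for all $u_0\in K$ and $R\ge1$, some $u\in K\cap BV(\Omega)$ satisfies*
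$$\int_\Omega|\nabla u|\le R,\qquad \|y_u-y_{u_0}\|_{L^1(\Omega)}\le C\|f\|_\infty R^{-1+\kappa}.$$
*If $f\ne0$, there is $c>0$ with the following property. For every $R\ge1$ there is $u_0\in K$ such that $\|y_u-y_{u_0}\|_{L^1(\Omega)}\ge c/R$ for all $u\in K$ with $\int_\Omega|\nabla u|\le R$.*

**Theorem 1.2** *Let $y_d\in L^\infty(\Omega)$ and $\kappa>0$. For $0<\beta\le1$,*
$$V(\beta)-V(0)\le C\beta^{1/2-\kappa},$$
*where $C$ depends only on $\Omega,a,b,\kappa$ and on bounds for $\|f\|_\infty$ and $\|y_d\|_\infty$. If $f\neq0$, there are $c,C'>0$ such that for every $\beta\in(0,1]$ some target with $\|y_d\|_\infty\le C'$ satisfies $V(\beta)-V(0)\ge c\beta^{1/2}$.*

The norm of $\mathbb R^2$ used to define the seminorm, which is decisive for the discretization in [6], affects only the constants here. We take the Euclidean one. The results are planar, and the coefficient $u$ depends on $f$ and may take values between $a$ and $b$. We do not remove the loss $\kappa$, nor prove Theorem 1.1 with the $L^2$ norm. The target in the lower bound depends on $\beta$.

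The limits of the states $y_u$ were described, without rates, by Murat and Tartar [15]. Casado-Díaz, Castro, Luna-Laynez and Zuazua [5] obtained rates for the discretization of one-dimensional design problems. Hào and Quyen [8] obtained rates for BV regularization under a source condition. Sharp scaling laws for a small surface energy are known in particular configurations, where the relaxed solution is explicit; see Kohn and Müller [9] and Kohn and Wirth [11], [12]. We know of no published result that determines the order for general data. The difficulty is that $u_0$ may oscillate on all scales, and that the bounds $a$ and $b$ leave no room to correct errors.

The proof compares the coefficient with an extremal one. Where the bounds are not an obstruction, we gain room and pass to a smaller scale. Where they are, the Lagrange multiplier produces a nearly holomorphic differential, whose trajectories give the direction of the layers to be used.

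Several ideas are borrowed. The change of variables of Section 2 is of the kind used by Milton [13]. Quasiconformal maps were applied to planar composites by Astala and Miettinen [4]. The penalty $W_t$ is modelled on that of Kohn and Vogelius [10]. Obtaining a holomorphic differential from inner variations is the classical method for Teichmüller's problem; see Ahlfors [2]. Perimeters are tracked along an iterative construction, as in Rüland, Zillinger and Zwicknagl [16].

## 2 Fields and conformal structures

Until the end of Section 5 we normalize $ab=1$ and $\|f\|_\infty\le1$. The letter $C_0$ denotes constants depending only on $a$ and $b$.

A *field* is an $L^2$ function $Z$ with values in the $2\times2$ matrices. Its rows $Z_1,Z_2$ are regarded as 1-forms. Thus the curl is taken by rows, and $h^*Z=(Z\circ h)Dh$. To $y\in H_0^1(\Omega)$ and a flux $\sigma$ with $-\operatorname{div}\sigma=f$ we associate
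$$Z_1=\nabla y-\sigma^\perp,\qquad Z_2=\nabla y+\sigma^\perp, \tag{2}$$
where $\perp$ is the rotation by $\pi/2$. Then $|\operatorname{curl}Z|\le2$. If $B\in H^1_0(\Omega)^2$, the field $Z+\nabla B$ has the same form, with $y+(B_1+B_2)/2$ in place of $y$.

Let $\mathbb H$ be the hyperbolic plane of symmetric positive matrices of determinant one. For $G\in\mathbb H$, a matrix $M$ is *$G$-conformal* if $G^{-1/2}M$ is a multiple of a rotation. It is *$G$-anticonformal* if $G^{-1/2}M$ is a multiple of a reflection. Every matrix is uniquely a sum $Z=M+N$ of one of each kind, and
$$w(G,Z):=\tfrac12\operatorname{tr}(G^{-1}ZZ^T)-\det Z=|G^{-1/2}N|^2 .$$
In (2), the relation $\sigma=u\nabla y$ holds exactly when $Z$ is conformal for
$$G(u)=\frac1{2u}\begin{pmatrix}1+u^2&1-u^2\\1-u^2&1+u^2\end{pmatrix}.$$
For $t>0$ we set
$$\mathcal L_t=\{G\in\mathbb H:G_{11},G_{22}\le e^t\},\qquad W_t(Z)=\min_{G\in\mathcal L_t}w(G,Z),\qquad T=\log\frac{a+b}2 .$$
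The set $\mathcal L_t$ is the intersection of two horodiscs. Its vertices $G_\pm$ have diagonal entries $e^t$ and off-diagonal entries $\pm k$, where $k=(e^{2t}-1)^{1/2}$. They are of the form $G(u_\pm)$. On each boundary arc, $G_{12}$ is an arc length parameter. Moreover $G(u)\in\mathcal L_T$ if and only if $a\le u\le b$.

The functions $\log G_{jj}$ are convex and 1-Lipschitz on $\mathbb H$, and vanish at $I$. Hence $\mathcal L_{t+\epsilon}$ contains the $\epsilon$-neighbourhood of $\mathcal L_t$. Also, for $\epsilon<t\le T$, every point of $\mathcal L_t$ is within $C_0\epsilon/t$ of $\mathcal L_{t-\epsilon}$.

**Lemma 2.1** *1) $W_t$ is polyconvex.*

*2) For a field $Z$ on a bounded open set and $B\in H^1_0$,*
$$\|Z+\nabla B\|_2^2\le C_0\Big(\|Z\|_2^2+\int W_T(Z+\nabla B)\Big).$$

*3) If $Z=M+N$ is the decomposition for $G$, and $G,G'\in\mathcal L_T$, then*
$$w(G',Z)-w(G,Z)=\operatorname{tr}(G'^{-1}MN^T)+O\big(\operatorname{dist}(G,G')^2|Z|^2\big).\tag{3}$$
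*The first term on the right vanishes at $G'=G$, where its gradient has length comparable to $|M||N|$.*

*Proof:* $W_t+\det$ is the minimum of $\frac12\operatorname{tr}(\Gamma ZZ^T)$ over the convex set $\{\Gamma>0,\ \det\Gamma\ge1,\ \Gamma_{jj}\le e^t\}$. By Lagrange duality it equals
$$\sup_{\lambda_1,\lambda_2\ge0}\Big[\big((\det Z)^2+\lambda_2|Z_1|^2+\lambda_1|Z_2|^2+\lambda_1\lambda_2\big)^{1/2}-\tfrac12e^t(\lambda_1+\lambda_2)\Big],$$
which is convex in $(Z,\det Z)$. For 2), use $|Z|^2\le C_0(W_T(Z)+\det Z)$ and $\int\det\nabla B=0$. For 3), note that $MM^T+NN^T$ is a multiple of $G$, while $G^{-1/2}MN^TG^{-1/2}$ is a multiple of a reflection. $\square$

We identify $\mathbb R^2$ with $\mathbb C$ and denote the Cauchy transform by $\mathcal C$. All distortions below are bounded in terms of $T$. Parts 1)–3) of the next statement can be found in [3], and part 4) in Gröger [7].

**Proposition 2.2** *There is $q\in(2,3)$ for which the following hold.*

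*1) A Beltrami equation whose coefficient is supported in a square has a unique homeomorphic solution $h=\mathrm{id}+\mathcal C\bar\partial h$, called principal. The maps $h$ and $h^{-1}$ are uniformly bounded in $W^{1,q}_{loc}$. For $2\le p\le q$ and $g\in L^p$ supported in the square, the equation $\bar\partial U=\mu_1\partial U+\mu_2\overline{\partial U}+g$ has a unique solution $U=\mathcal C\bar\partial U$, and $\|DU\|_p\le C\|g\|_p$.*

*2) A quasiregular map $U$ on a square is a holomorphic function composed with a principal map. It satisfies $\|DU\|_{L^q(Q')}\le C\|DU\|_{L^\alpha(Q'')}$ for $Q'\Subset Q''$ and every $\alpha>0$.*

*3) If $|\bar\partial\Phi|\le C|\Phi|$ in a square, then $\Phi=e^gH$, with $H$ holomorphic and $g$ bounded in $C^{1/2}$.*

*4) For $u\in K$, the operator $-\operatorname{div}(u\nabla\cdot)$ is an isomorphism from $W^{1,q}_0(\Omega)$ onto $W^{-1,q}(\Omega)$, uniformly in $u$.*

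We also use Cartan's formula. If $h_\alpha$, $0\le\alpha\le1$, is a homotopy starting at the identity, $\iota$ is the contraction with its velocity, and $\omega$ is a form, then
$$h_1^*\omega-\omega=d\int_0^1h_\alpha^*(\iota\omega)\,d\alpha+\int_0^1h_\alpha^*(\iota\,d\omega)\,d\alpha .\tag{4}$$
In each application, the resulting identity and bounds extend from smooth data by approximation.

## 3 An auxiliary minimization problem

In this section we replace a given field by an extremal one with the same boundary values. Let $Q_0=(0,1)^2$ and $Q_\eta=(\eta,1-\eta)^2$. The data are numbers $s\in(0,T/2]$, $\Theta\in(0,1]$, $\mu\in\{0,1\}$ and a field $Z^0$ on $Q_0$ with
$$\|Z^0\|_2\le1,\qquad|\operatorname{curl}Z^0|\le2\mu\Theta,\qquad\int W_{T-s}(Z^0)\le s^2\Theta^2. \tag{5}$$
We call $s$ the *slack*. Fix also $\bar S\in[s,T)$ and smooth functions $\psi_1,\dots,\psi_n$, with values in $[0,1]$ and disjoint compact supports. We consider the variable slacks
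$$S=s_0+\sum_js_j\psi_j,\qquad \frac s4\le s_0\le\frac s2,\qquad s_j\ge0,\qquad S_j:=s_0+s_j\le\bar S .$$
With $\Lambda=\log(1+\bar S/s)$, we minimize over $S$ and $B\in H^1_0(Q_0)^2$ the functional
$$\frac1{s^2\Theta^2}\int W_{T-S}(Z^0+\nabla B)+\frac\mu s\int|B|-16\frac{s_0}s-\frac1{n\Lambda}\sum_j\log\Big(1+\frac{s_j}s\Big).$$
A minimizer exists, by Lemma 2.1 and the weak lower semicontinuity of nonnegative quasiconvex integrals of quadratic growth [1]. Put $Z=Z^0+\nabla B$, and let $G(x)\in\mathcal L_{T-S(x)}$ be a measurable minimizer of $w(\cdot,Z(x))$. We write the corresponding decomposition as
$$Z=M+s\Theta^2P,\qquad\text{and set}\qquad\Phi=M^TG^{-1}P.$$
The matrix $\Phi$ is symmetric and traceless, and $|\Phi|$ is comparable to $|M||P|$. Where $\Phi\neq0$ we have $P=M\Phi/\det M$, and we write
$$\Phi=\phi\,(\nu\otimes\nu-\tau\otimes\tau),\qquad\phi>0,\quad|\tau|=1,\quad\nu=\tau^\perp .$$
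At such a point, each $G'\in\mathbb H$ receives a coordinate $z$ in the upper half-plane, defined by
$$\frac{G'^{-1}MX\cdot MX}{\det M}=\frac{|X\cdot\tau+z\,X\cdot\nu|^2}{\operatorname{Im}z}\qquad\text{for all }X\in\mathbb R^2. \tag{6}$$
The map $G'\mapsto z$ is an isometry, and it sends $G(x)$ to $i$.

**Proposition 3.1** *1) We have $\|Z\|_2+\Theta\|P\|_2+\int|M||P|\le C_0$ and $\mu\int|B|\le2s$. Moreover $|\operatorname{curl}P|\le\mu$ and $|\operatorname{curl}M|\le C_0\mu\Theta$.*

*2) For each $j$, either $S_j=\bar S$ or $S_j\int\psi_j|\Phi|\ge cs/(n\Lambda)$.*

*3) $|\operatorname{div}\Phi|\le C(\mu|Z|+\mu|P|+|\nabla S||\Phi|)$.*

*4) Where $\Phi\ne0$, the set $\mathcal L_{T-S(x)}$ lies in $\{\operatorname{Im}z\ge1\}$.*

*The constants $c$ and $C$ depend only on $a$, $b$ and a lower bound for $T-\bar S$.*

*Proof:* The choice $B=0$, $S=s/2$ gives the functional a value at most $-7$. Its last term is at least $-1$. So at the minimum the first two terms add up to at most $2$, and $s_0>s/4$. This gives the bounds on $Z$, $\Theta P$ and $B$.

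Put $N=s\Theta^2P$. We may decrease $s_0$ by a small $\epsilon$ and then move $G$ a distance $\epsilon$ in the best direction. By (3), the first term decreases by at least $c\epsilon s^{-1}\int|M||P|-O(\epsilon^2)$, while the third increases by $16\epsilon/s$. Hence $\int|M||P|\le C_0$.

If $S_j<\bar S$, we may increase $s_j$ by $\epsilon$, moving $G$ by at most $C\epsilon\psi_j$. This gives
$$\frac Cs\int\psi_j|M||P|\ge\frac1{n\Lambda(s+s_j)}.$$
Since $s+s_j\le4S_j$, we obtain 2).

The derivative of $w(G,\cdot)$ at $Z$ is $-2\operatorname{cof}N$. Varying $B$ with $G$ fixed therefore yields $|\operatorname{curl}P|\le\mu$. The bound on $\operatorname{curl}M$ follows.

Let $\Psi_\epsilon$ be the flow of a smooth vector field $X$ with compact support. By (4), $\Psi_\epsilon^*Z=Z+\nabla B_\epsilon+Y_\epsilon$. Here $B_\epsilon$ and $Y_\epsilon$ are integrals over $(0,\epsilon)$ of terms bounded by $C|Z||X|$ and $C\mu|X|$, transported by the flow. We test minimality with $Z+\nabla B_\epsilon$. As structure we use $G\circ\Psi_\epsilon$, moved by at most $C|S\circ\Psi_\epsilon-S|$ so as to be admissible. A change of variables shows that
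$$\frac d{d\epsilon}\Big|_{\epsilon=0}\int w(G\circ\Psi_\epsilon,\Psi_\epsilon^*Z)=2\int M^TG^{-1}N:DX.$$
Using (3) for the displacement of $G$, and both signs of $\epsilon$, we get
$$\Big|\int\Phi:DX\Big|\le C\int|X|\,(\mu|Z|+\mu|P|+|\nabla S||\Phi|).$$
This is 3).

Finally, in the coordinate $z$ we have $\operatorname{tr}(G'^{-1}MP^T)=\phi(|z|^2-1)/\operatorname{Im}z$. Its differential at $i$ is $2\phi\,d(\operatorname{Im}z)$. Horodiscs are Euclidean discs or half-planes, so $\mathcal L_{T-S(x)}$ is convex in the Euclidean sense. Now (3) and the minimality of $G(x)$ give 4). $\square$

On symmetric traceless matrices the divergence is a Cauchy–Riemann operator. To exploit 3) we need a bound on $P$ that does not depend on $\Theta$.

**Lemma 3.2** *If $\|Z\|_{L^2(Q_\eta)}+\Theta\ge\epsilon_1$, then $Z$ and $P$ are bounded in $L^q(Q_{\eta/2})$ by a constant depending only on $a,b,q,\eta,\epsilon_1$.*

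*Proof:* By Proposition 2.2, 1), we can write $M=DU+M_1$, with $U$ quasiregular and $\|M_1\|_q\le C\Theta$. After a reflection, $P$ has a similar decomposition, with remainder bounded in $L^q$. By Proposition 2.2, 2), it suffices to bound $\int_{Q_{\eta/4}}|P|^\alpha$ for some $\alpha>0$.

If $\Theta\ge c\epsilon_1$, this follows from $\|P\|_2\le C_0/\Theta$. Otherwise, for $c$ small, $\|DU\|_{L^2(Q_\eta)}\ge\epsilon_1/2$. Write $U=H\circ h$, with $H$ holomorphic and $h$ principal. The principal maps form a compact family. The functions $H'$ form a normal family, none of whose limits vanishes identically. So a small negative power of $|H'|$ is uniformly integrable on compact sets. Since $Dh^{-1}$ is bounded in $L^q_{loc}$, Hölder's inequality gives $\int_{Q_{\eta/4}}|DU|^{-\alpha'}\le C$ for some $\alpha'>0$. On the other hand,
$$\int|DU||P|\le\int|M||P|+C\Theta\|P\|_2\le C .$$
Hölder's inequality concludes, with $\alpha=\alpha'/(1+\alpha')$. $\square$

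## 4 Approximation by laminates

In this section we replace an extremal field by the field of a scalar coefficient. Let $Q\Subset Q^+$ be squares, $M$ a $G$-conformal field on $Q^+$, and $u$ a coefficient on $Q$. The *associated map* is the principal map $h$, conformal outside $Q$, for which $M(Dh)^{-1}$ is $G(u)$-conformal in $Q$. We set
$$\Delta=\big\|\,|h-\mathrm{id}|\,(1+|Dh|)\big\|_{L^2(Q^+)} .$$

**Assumption (A)** On $Q^+$, $G(x)\in\mathcal L_t$ for a constant $t\in[t_0,T]$, where $t_0>0$. The field $M$ is $G$-conformal, $P$ is $G$-anticonformal, and $\mathcal L_t\subset\{\operatorname{Im}z\ge1\}$ at almost every point. The quantities $\|M\|_2$, $\|P\|_2$, $\|\operatorname{curl}M\|_\infty$, $\|\operatorname{curl}P\|_\infty$ and $\|\Phi\|_{W^{1,q}}$ are at most $\Lambda_0$. Finally, $|\Phi-\Phi_0|\le|\Phi_0|/10$ for a constant matrix with $|\Phi_0|\ge1/\Lambda_0$.

**Proposition 4.1** *Assume (A) and let $\kappa>0$. For every small $r>0$ there is a Lipschitz function $u$ on $Q$, with $G(u)\in\mathcal L_t$, whose associated map satisfies*
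$$\int_Q|\nabla u||Dh|\le\frac Cr,\qquad\Delta\le Cr^{1/(1+\kappa)}.$$
*The constant and the smallness of $r$ depend only on $a,b,q,\kappa,t_0,\Lambda_0$ and the two squares.*

We may assume that $Q=(0,1)^2$, $\nu\in W^{1,q}$ and $\nu_2\ge1/2$. Let $z_\pm(x)$ be the coordinates of the vertices $G_\pm$, and put
$$\chi=G_{12},\quad\delta=\frac{z_+-z_-}{2k},\quad\varsigma=\operatorname{sign}\operatorname{Re}\delta\in\{\pm1\},\quad\lambda=\operatorname{Im}z_++\operatorname{Im}z_--2\ge0 .$$
We extend these four functions by zero outside $Q$. A prime indicates evaluation at a second point $x'$, and $\psi_\ell=\ell^{-2}\psi(\cdot/\ell)$.

**Lemma 4.2** *In $Q$ we have $\lambda=0$ unless $\chi=\pm k$, and*
$$z_\pm=i+(\pm k-\chi)\delta,\qquad|\delta-\varsigma|\le C\lambda. \tag{7}$$
*There is $E(x,x')\ge0$ such that $\int_QE(x,x+X)\,dx\le C|X|$ for small $X$, and such that, for $x,x'\in Q$,*
$$|\chi-\chi'|\,\lambda+|\delta-\delta'|^2\le CE,\qquad|\varsigma-\varsigma'|\le C(\lambda+E). \tag{8}$$
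*If $|\psi|+(1+|x|)|\nabla\psi|\le C(1+|x|)^{-3}$, then for all $\ell>0$*
$$\|\psi_\ell*\operatorname{curl}(\chi\nu)\|_{L^2(\mathbb R^2)}\le C\ell^{-1/2}. \tag{9}$$

*Proof:* The point $i$ lies on the boundary of $\mathcal L_t$. If it is not a vertex, the horodisc through it has a horizontal tangent there and lies above that tangent. It is therefore the half-plane $\{\operatorname{Im}z\ge1\}$, and (7) holds with $\delta=\pm1$ and $\lambda=0$. If $i$ is a vertex, the other vertex $z$ satisfies $|z-i|^2=4k^2\operatorname{Im}z$. Then $|\delta|^2=1+\lambda$ and $|\operatorname{Im}\delta|=\lambda/2k$, and (7) follows again.

Let $\rho=(\det M)^{1/2}$, $\varrho=\rho+1/\rho$ and $L=M^{-1}M'$. Then $|L|\le C\rho'/\rho$. We apply the inequality $\operatorname{Im}z\ge1$ to $G(x')$ at the point $x$, and to $G(x)$ at the point $x'$. Taking $X=\tau$ in (6) gives
$$|L^T\nu|^2\le\det L,\qquad|L\tau'|^2\le\det L .$$
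Define
$$e=|L^T\nu-\nu|^2+|L\tau'-\tau'|^2+(\det L-|L^T\nu|^2)+(\det L-|L\tau'|^2),$$
$$E=(\rho^2+\rho'^{-2})\,e+|\Phi-\Phi'| .$$
Expanding the squares shows that $e\ge(1-\rho'/\rho)^2$ and $e=2\det(I-L)+O(|\nu-\nu'||L|)$. The first relation gives
$$(\rho-\rho')^2+(1/\rho-1/\rho')^2\le E,\qquad\min(1,e)\le E .$$
For the last inequality, distinguish whether or not $\rho'\le2\rho$. Next,
$$\det(M-M')=\rho^2\det(I-L),\qquad\det\Big(\frac M{\rho^2}-\frac{M'}{\rho'^2}\Big)=\frac{\det(I-L)}{\rho'^2}.$$
Since $P=M\Phi/\rho^2$ and $\det\Phi=-\phi^2$, we deduce
$$cE\le\det(M-M')-\det(P-P')+C|\Phi-\Phi'|(\varrho^2+\varrho'^2).$$
Take $x'=x+X$ and integrate against a cutoff function. Both $M$ and $P$ are gradients up to bounded $W^{1,q}$ fields. So an integration by parts bounds the two determinant terms by $C|X|$.

Suppose that $\varrho\in L^p_{loc}$ with $2\le p<2q/(q-1)$; this holds for $p=2$. By the Sobolev embedding for $\Phi$, the last term contributes at most $C|X|^\alpha$, with $\alpha=3-2/q-4/p$. Since $|\varrho-\varrho'|^2\le2E$, we obtain $\varrho\in L^{\tilde p}_{loc}$ whenever
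$$\frac1{\tilde p}>\frac12-\frac\alpha4=\frac1p-\Big(\frac14-\frac1{2q}\Big).$$
After finitely many steps we reach $p=2q/(q-1)$. The last term then contributes at most $C|X|$, which proves the bound on $E$.

The inequalities (8) need proof only when $E$ is small. Suppose that $\lambda>0$, say with $\chi=-k$, and let $\theta=(k+\chi')/2k$. Comparing entries, $G(x')^{-1}\le(1-\theta)G_-^{-1}+\theta G_+^{-1}$. By (6) with $X=\tau$,
$$\theta\Big(1-\frac1{\operatorname{Im}z_+}\Big)\le1-\frac{|L^T\nu|^2}{\det L}\le CE .$$
Thus $|\chi-\chi'|\lambda\le CE$.

By the definition of $e$, we have $L=I+m\,\tau\otimes\nu+O(\sqrt E)$ for a bounded real number $m$. Then (6) gives $z'_\pm=z_\pm+m+O(\sqrt E)$. Together with (7), this proves (8), and it shows that $m=\varsigma(\chi-\chi')+O(\sqrt E)$.

For (9), fix $x\in Q$. If $\rho\ge1$, put $V(x')=-\varsigma(L-I)^T\tau$. If $\rho<1$, put $V(x')=\varsigma(P^{-1}P'-I)^T\tau$, and note that $P^{-1}P'=\Phi^{-1}L\Phi'/\det L$. In both cases the curl of $V$ with respect to $x'$ is bounded, and
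$$|V(x')-(\chi'\nu'-\chi\nu)|\le C\sqrt E .$$
When $E$ is not small, this follows from $|L|\le C(1+|\rho-\rho'|)$ in the first case, and from $|P^{-1}P'|\le C(1+|1/\rho-1/\rho'|)$ in the second.

Let $\psi$ be supported in the unit disc and let $\ell$ be small. At points of $Q$ at distance more than $\ell$ from $\partial Q$,
$$|\psi_\ell*\operatorname{curl}(\chi\nu)|\le C+C\int|\nabla\psi_\ell(x-x')|\sqrt E\,dx'.$$
Within distance $\ell$ of $\partial Q$ we use the trivial bound $C/\ell$. This gives (9). For $\ell$ not small, (9) is immediate. A dyadic decomposition of $\psi$ gives the general case. $\square$

*Proof of Proposition 4.1:* Let $\varphi=\pi^{-1}(1+|x|^2)^{-2}$, and write $g_r=\varphi_r*g$. This kernel has a finite first moment and satisfies $|\nabla\varphi|\le C\varphi$ and $\varphi*\varphi\le C\varphi$. In particular, if $g\ge0$, then $g_r$ varies by a bounded factor over distances of order $r$. Subscripts $\tau$ and $\nu$ denote directional derivatives. The symbol $O_1$ denotes a bounded function with $L^1(Q)$ norm at most $Cr$. The symbol $O_2$ denotes a function bounded in $L^q(Q)$, with $L^2(Q)$ norm at most $C\sqrt r$.

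*Step 1. Averages.* Redefine $E=1$ when $x\in Q$ and $x'\notin Q$. On $Q$ set
$$\bar E(x)=\int\varphi_r(x-x')\min(1,E)\,dx',\qquad\omega=\lambda+\bar E,\qquad\mathfrak m=\min(k-\chi_r,k+\chi_r).$$
Then $\bar E=O_1$. Where $\lambda>0$ we have $\mathfrak m\le|\chi_r-\chi|$. So (8) gives
$$\int_Q(\mathfrak m+|\chi_r-\chi|)\,\omega\le Cr. \tag{10}$$
Let $\bar\varsigma$ be the truncation of $2\operatorname{Re}\delta_r$ to $[-1,1]$, multiplied by $\min(1,\operatorname{dist}(x,\partial Q)/r)$. Where $\omega$ is small, $\bar\varsigma=\varsigma$ and $\nabla\bar\varsigma=0$. By (7) and (8),
$$r|\nabla\bar\varsigma|\le C\bar E^{1/2},\qquad r|\nabla\bar\varsigma|+|\bar\varsigma-\varsigma|+|\bar\varsigma-\delta|\le C\omega. \tag{11}$$
Apply (4) to $\chi\nu$ and the translation by $X$, and average with the weight $\varphi_r(X)$. The remainder is an integral over $\alpha\in(0,1)$ of terms $r\,\psi_{\alpha r}*\operatorname{curl}(\chi\nu)$. Each of these has $L^2$ norm at most $Cr(\alpha r)^{-1/2}$ by (9), and is bounded by $C/\alpha$. Since $\nu\in W^{1,q}$, we obtain a function $F_0$ with
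$$|F_0|\le Cr,\qquad\nabla F_0=(\chi_r-\chi)\nu+O_2 .$$
Taking $\psi=\varphi$ in (9) also gives $\|\partial_\tau\chi_r\|_{L^2(Q)}\le Cr^{-1/2}$.

*Step 2. Strips.* Let $v=-\nu_1/\nu_2$, so that $\tau=\nu_2(1,v)$. Mollify $v$ at scale $r$, and cut it off within distance $r$ of the top and bottom of $Q$. The result $\tilde v$ satisfies
$$\tilde v-v=O_2,\qquad|\nabla\tilde v|\le C/r,\qquad\|\nabla\tilde v\|_1\le C .$$
Let $r'=r/A$, where $A\ge1$ will be chosen below. Divide the left side of $Q$ into intervals with lengths in $[2r',4r']$, and move their endpoints to the right along $dx_2/dx_1=\tilde v$. When an interval reaches length $8r'$, stop it. When one reaches length $r'$, stop it together with a neighbour. In either case, divide the stopped segment into equal intervals with lengths in $[2r',4r']$, and continue.

Each event ends a strip on which $\int|\partial_2\tilde v|\ge r'$, and starts a bounded number of new strips. So $Q$ is divided into at most $C/r'$ strips, of the form
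$$x_2=c(x_1)+\xi\,g(x_1),\qquad0<\xi<1,\qquad r'\le g\le8r'.$$

*Step 3. Layers.* Consider the closed convex set of the functions $\gamma\in C^1(\bar Q)$ with
$$|\gamma|+r|\nabla\gamma|\le\mathfrak m/2,\qquad\|\gamma\|_2+r\|\nabla\gamma\|_2\le A\sqrt r . \tag{12}$$
Put $\vartheta=\chi_r-\gamma$. In each strip, let $\theta(x_1)$ be the mean of $(k+\vartheta)/2k$ over the vertical section. Set $\chi^*=k$ where the fractional part of $\xi-\xi_0$ is less than $\theta$, and $\chi^*=-k$ elsewhere. Then $\chi^*$ and $\vartheta$ have the same mean on every section.

We choose the offset $\xi_0$ as follows. Note that $\theta\le C(k+\chi_r)$ and $1-\theta\le C(k-\chi_r)$. Hence, at a point where $\lambda>0$, we can have $\chi^*\ne\chi$ only if $\xi-\xi_0$ is within $C|\chi_r-\chi|$ of an integer. This condition does not involve $\gamma$. Averaging over $\xi_0$ and using (10), we fix $\xi_0$ so that, for all $\gamma$,
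$$\int_Q|\chi^*-\chi|\,\omega\le Cr. \tag{13}$$
Let $F^*$ be the primitive of $\chi^*-\vartheta$ in $x_2$ that vanishes on the upper and lower edges of each strip. From $|\chi^*-\vartheta|\le(k\pm\chi^*)+(k\pm\vartheta)$ we get $|F^*|\le Cr'\mathfrak m$. In the same way, using $\varphi*\varphi\le C\varphi$,
$$\big(1_Q|\chi^*-\chi|\big)_r\le C\mathfrak m. \tag{14}$$
Differentiate $F^*=g\int_0^\xi(\chi^*-\vartheta)\,d\xi'$ with respect to $x_1$, at fixed $\xi$. This gives
$$|(\partial_1+\tilde v\partial_2)F^*|\le C\int_{\rm section}\big(|(\partial_1+\tilde v\partial_2)\vartheta|+|\nabla\tilde v|\big)\,dx_2 .$$
The right side is bounded. Its $L^2$ norm is at most $Cr'(1+A)r^{-1/2}\le C\sqrt r$, with $C$ independent of $A$.

Cut $F^*$ off within distance $r'$ of the ends of each strip. This affects an area at most $Cr'$ and yields a Lipschitz function $\hat F$. Then $F=\bar\varsigma(F_0+\nu_2\hat F)$ vanishes on $\partial Q$, and
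$$|F|\le Cr,\qquad\nabla F=\bar\varsigma(\chi^*-\chi+\gamma)\nu+O_2, \tag{15}$$
with constants independent of $A$. In particular $F_\tau=O_2$.

The product $(\chi^*-\chi)F_\tau$ may have a mean of order $\sqrt r$. We cancel it by the choice of $\gamma$. Let $\mathcal T$ be the truncation to $[-c_1,c_1]$, and put
$$\Gamma=1_Q(\chi^*-\chi)\,\mathcal T(F_\tau).$$
By (14), $\Gamma_r$ satisfies the first condition in (12) if $c_1$ is small. By (15), it satisfies the second if $A$ is large. The map $\gamma\mapsto\Gamma_r$ is continuous and compact in $C^1(\bar Q)$, so Schauder's theorem gives a fixed point. From now on $c_1$, $A$ and $\gamma=\Gamma_r$ are fixed. Then, in $Q$,
$$(\chi^*-\chi)\big(1+\mathcal T(F_\tau)\big)=\partial_2F^*+(\chi_r-\chi)+(\Gamma-\Gamma_r). \tag{16}$$

*Step 4. The coefficient.* Let $u^*=u_\pm$ where $\chi^*=\pm k$, and $u^*=1$ outside $Q$. Its jumps lie on $O(1/r)$ Lipschitz arcs of total length $O(1/r)$. Let $u$ be a mollification of $u^*$ with a kernel supported in a disc of radius $r^2$. Then $G(u)\in\mathcal L_t$, and
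$$|\{u\ne u^*\}|\le Cr,\qquad\|\nabla u\|_1\le C/r,\qquad\|\nabla u\|_2\le Cr^{-3/2}.$$
Let $z(x)$ be the coordinate of $G(u(x))$. By (7), (11), (13) and (15),
$$z-i=\bar\varsigma(\chi^*-\chi)+O_1,\qquad F_\nu=z-i+O_2. \tag{17}$$
We claim that, for $2<p\le q$,
$$\Big|\int_Q(z-i)(1+F_\tau)\psi\Big|\le Cr\|\psi\|_{W^{1,p}(Q)}. \tag{18}$$
Normalize $\psi$ and extend it with compact support. Since $|F_\tau-\mathcal T(F_\tau)|\le F_\tau^2/c_1$, it suffices to test the three terms of (16) against $\bar\varsigma\psi$.

For the first term, integrate by parts and use $|F^*|\le Cr\mathfrak m$, (10) and (11). In the other two terms, (10), (11) and (13) allow us to replace $\bar\varsigma$ by $\varsigma$. They then become
$$\frac12\iint\varphi_r(x-x')(\chi'-\chi)(\varsigma\psi-\varsigma'\psi')\qquad\text{and}\qquad\iint\varphi_r(x-x')\,\Gamma\,(\varsigma\psi-\varsigma'\psi').$$
Both are $O(r)$, by (8), (13) and $\iint\varphi_r(x-x')|\psi-\psi'|\le Cr$. This proves (18).

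*Step 5. The associated map.* By (6), $h$ solves $h_\nu=zh_\tau$ in $Q$. Since $\nu=i\tau$, this can be written as
$$\bar\partial h=\tfrac i2\,\tau(z-i)h_\tau .$$
Let $k_0=h-\mathrm{id}-F\tau$, with $F=0$ outside $Q$. By (15) and (17), $k_0$ solves the same equation with a right side that is $O_2$. Proposition 2.2 and interpolation give
$$\|Dk_0\|_2\le C\sqrt r,\qquad\|k_0\|_\infty\le C\|Dk_0\|_p\le Cr^{1/2-\kappa'},$$
for any $\kappa'>0$, provided $p$ is close to $2$. In particular, $|Dh|$ is at most a constant plus a function of $L^2$ norm $C\sqrt r$. Hence $\int_Q|\nabla u||Dh|\le C/r$.

Now let $\|\psi\|_{W^{1,p}}\le1$, and insert $h_\tau=\tau(1+F_\tau)+F\partial_\tau\tau+\partial_\tau k_0$ in $\int\psi\,\bar\partial h$. The first summand contributes $O(r)$ by (18), and so does the second. The third contributes
$$\frac i2\int\tau\psi\,F_\nu\,\partial_\tau k_0+O(r)=\frac i2\int\tau\psi\,\big(F_\nu\,\partial_\tau k_0-F_\tau\,\partial_\nu k_0\big)+O(r).$$
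The bracket is a Jacobian. Integrating by parts and using $|F|\le Cr$ shows that this is $O(r)$ as well.

Since $h-\mathrm{id}=\mathcal C\bar\partial h$, duality gives $\|h-\mathrm{id}\|_{L^{p/(p-1)}(Q^+)}\le Cr$. Therefore
$$\Delta\le C\|h-\mathrm{id}\|_{L^2(Q^+)}+C\sqrt r\,\|h-\mathrm{id}\|_\infty\le Cr^{1/(1+\kappa)},$$
if $p$ is close enough to $2$. $\square$

The next lemma restores the boundary values, at the price of a slack of order $\Delta$.

**Lemma 4.3** *Let $Q^-\Subset Q\Subset Q^+$ be squares. On $Q^+$ let $Z=M+N$, with $\|Z\|_2\le C_0$ and $|\operatorname{curl}Z|\le2\Theta\le2$. Suppose that $M$ is $G$-conformal and that $G,G(u)\in\mathcal L_t$, where $t\le T$ and $u$ is Lipschitz on $Q$. If $\Delta$ is small, there is $B\in H_0^1(Q^+)^2$ such that $Z+\nabla B=\hat M+\hat N$, with*
$$\int|B|\le C\Delta,\qquad\|\hat M\|_2\le C_0\|M\|_2,\qquad\|\hat N\|_2\le C_0\|N\|_2+C\Theta\Delta .$$
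*The field $\hat M$ is conformal for a structure with values in $\mathcal L_{t+C\Delta}$. On $Q^-$ this structure is $G(\hat u)$, where $\hat u=u\circ h^{-1}$, and $\int_{Q^-}|\nabla\hat u|\le\int_Q|\nabla u||Dh|$. The constant $C$ and the smallness of $\Delta$ depend only on $a,b,q$ and the squares.*

*Proof:* Let $\hat h=\mathrm{id}+\zeta(h-\mathrm{id})$, where $\zeta\in C_c^\infty(Q^+)$ equals $1$ near $\bar Q$. As $h$ is holomorphic outside $Q$, we have $|D\hat h-I|\le C\Delta$ where $\zeta\neq1$. So $\hat h$ is a quasiconformal homeomorphism of $Q^+$. Principal maps are equicontinuous, so $h(Q)\supset Q^-$ when $\Delta$ is small.

Write $Z=\nabla U+Z_f$, with $Z_f$ continuous and $|Z_f|\le C\Theta$. For the linear homotopy, (4) gives $\hat h^*Z_f-Z_f=\nabla B_f+Y$, where
$$|B_f|\le C\Theta|\hat h-\mathrm{id}|,\qquad\|Y\|_2\le C\Theta\Delta .$$
Take $B=(U-B_f)\circ\hat h^{-1}-U$. Then $\hat h^*(Z+\nabla B)=Z+Y$. Define $\hat M$ and $\hat N$ by $\hat h^*\hat M=M$ and $\hat h^*\hat N=N+Y$. A quasiconformal change of variables multiplies the $L^2$ norm of a field by a bounded factor, so these fields have the stated properties.

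It remains to estimate $B$. For a bounded 2-form $\xi$, formula (4) gives $\hat h^*\xi-\xi=dY_\xi$, with $\|Y_\xi\|_2\le C\|\xi\|_\infty\Delta$. Hence
$$\Big|\int(U\circ\hat h^{-1}-U)\,\xi\Big|\le C\|\xi\|_\infty\Delta .$$
Finally, $\int|B_f\circ\hat h^{-1}|=\int|B_f|\det D\hat h\le C\Delta$. $\square$

## 5 Approximation of the state

In this section we iterate the two preceding constructions. Let $Z$ be a field with $|\operatorname{curl}Z|\le2$, and fix $\kappa\in(0,1/6]$. A *tile* is a square $Q$ of side $\ell$, together with a slack $s\in(0,T/2]$. We attach to it the numbers
$$\mathrm d=\Big(\int_QW_{T-s}(Z)\Big)^{1/2},\qquad\Theta=\ell^2+\frac{\mathrm d}s,\qquad\mathcal E=\|Z\|_{L^2(Q)}+\Theta,\qquad\mathcal P=\Big(\frac\ell s\Big)^{1+\kappa}\mathcal E^\kappa .$$
We call $\mathrm d$ the *defect* and $\mathcal P$ the *cost*. A *finished square* is a square carrying a coefficient $u\in H^1$ with $a\le u\le b$. Its defect is $(\int w(G(u),Z))^{1/2}$. Primes now refer to the squares of a subdivision.

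**Proposition 5.1** *Let $\eta_0>0$. For every tile $Q$ one can add to $Z$ a field $\nabla B$, with $B\in H^1_0(Q)^2$, and divide $Q$ into finitely many tiles and finished squares, so that:*

*1) the new tiles satisfy $\ell'\le\eta_0\ell$, $s'\ell'\le s\ell$ and $\sum\mathcal P'\le\mathcal P$;*

*2) the finished squares satisfy $\sum(\ell'+\int|\nabla u|)\le C\ell s^{-1-\kappa}$;*

*3) all the squares together satisfy $(\sum\mathrm d'^2)^{1/2}\le C_0\mathrm d+Cs\ell^2$;*

*4) $\int_Q|B|\le Cs\ell^2\mathcal E$.*

*The constant $C$ depends on $a,b,q,\kappa,\eta_0$, whereas $C_0$ depends only on $a$ and $b$.*

*Proof:* Pull $Z$ back to $Q_0$ and divide it and $\Theta$ by $\mathcal E$. Then (5) holds with $\mu=1$. The lengths $\eta,d,\eta'$ below are powers of $1/2$, smaller than $\eta_0$. Unless otherwise stated, a new tile receives the slack $s/8$.

In the construction that follows, the total new defect is at most $C_0s\Theta$. So the cost of a new tile $Q'$, relative to $\mathcal P$, is at most
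$$C_0\Big(\frac{\ell's}{s'}\Big)^{1+\kappa}\big(\|Z\|_{L^2(Q')}+\Theta\big)^\kappa. \tag{19}$$

*Case 1: $s\le s_*$.* The constants $\eta,\epsilon_1,d,\eta',s_*$ are chosen in this order. Divide $Q_\eta$ into squares $D_j$ of side $d$. Let $D_j^m$ be $D_j$ without a frame of width $m\eta'$. Take $\psi_j$ supported in $D_j$ and equal to $1$ on $D^1_j$. Apply Proposition 3.1 with $\bar S=s/d$. We take $s_*$ so small that $\bar S\le T/2$ and $|\nabla S|\le1$.

Divide $Q_0\setminus Q_\eta$ into tiles of side $\eta$. By (19), their relative cost is at most $C_0\eta^\kappa$, which is at most $1/4$ for $\eta$ small.

Suppose that $\|Z\|_{L^2(Q_\eta)}+\Theta<\epsilon_1$. Then we also divide $Q_\eta$ into tiles of side $\eta$. Their relative cost is at most $C_0\eta^{-2}\epsilon_1^\kappa\le1/4$, and the construction ends.

Otherwise Lemma 3.2 applies. Proposition 3.1, 3), and interior estimates for the Cauchy–Riemann operator give
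$$\|\Phi\|_{W^{1,q}(Q_\eta)}\le C_1,$$
with $C_1$ independent of $d$ and $\eta'$. Call $D_j$ *regular* if the value $\Phi_j$ at its centre satisfies $|\Phi_j|\ge d$ and $\operatorname{osc}_{D_j}\Phi\le|\Phi_j|/10$.

If $D_j$ is not regular, we make $D_j^1$ a tile with slack $S_j$, and divide its frame into tiles of side $\eta'$. On $D_j$ we have $|\Phi|\le d+11\operatorname{osc}_{D_j}\Phi$. Since $nd^2\le1$, Proposition 3.1, 2), gives
$$s/S_j\le C\log(1/d)\,\big(d+\operatorname{osc}_{D_j}\Phi\big).$$
By Morrey's inequality, $\operatorname{osc}_{D_j}\Phi\le Cd^{1-2/q}\|\nabla\Phi\|_{L^q(D_j)}$. So the tiles $D_j^1$ have a total relative cost at most
$$C(1+C_1)^2\,d^{2\kappa}\log^2(1/d),$$
which is at most $1/4$ for $d$ small. They satisfy $S_jd\le s$.

If $D_j$ is regular, Assumption (A) holds on $D^1_j$ with $t=T-S_j$. Apply Proposition 4.1 and Lemma 4.3 to $D_j^4\Subset D^3_j\Subset D_j^2$, with $r=cs^{1+\kappa}$. For $c$ small, $\Delta$ is as small a multiple of $s$ as we wish. Thus the loss of slack is at most $s/8$, and the terms $C\Theta\Delta$ add up to at most $s\Theta$. The new contributions to $\int|B|$ add up to at most $s$. The square $D_j^4$ is finished, with $\int|\nabla\hat u|\le Cs^{-1-\kappa}$. We divide $D_j\setminus D_j^4$ into tiles of side $\eta'$.

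The tiles of side $\eta'$ in all the frames have a relative cost at most $C_0\eta'^\kappa/d$, which is at most $1/4$ for $\eta'$ small. Scaling back gives 1)–4).

*Case 2: $s>s_*$.* We choose new values of $\eta,\epsilon_1,d,\eta'$, which may now depend on $s_*$. Before normalizing, subtract from $Z$ a field with the same curl and with $L^2$ norm at most $C_0\ell^2$. It will be added back at the end. Replace $\Theta$ by $C_0(\mathrm d+\ell^2)/s$. This multiplies $\mathcal E$, and the constant in (19), by a factor depending at most on $s_*$. After normalizing, (5) holds with $\mu=0$. The bound $C_0s\Theta$ on the new defect still gives 3), because $\ell^2\le s\ell^2/s_*$. Assertion 4) now follows from Poincaré's inequality.

Use a single function $\psi_1$, equal to $1$ on $Q_\eta$, and take $\bar S=T-t_0$. Choose $\eta$ so that the tiles of side $\eta$ in $Q_0\setminus Q_{3\eta}$ have relative cost at most $1/4$.

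Suppose first that $S_1=\bar S$. Then $G\in\mathcal L_{t_0}$ on $Q_\eta$. Take $u\equiv1$ on $Q_{2\eta}$. The associated map has Beltrami coefficient at most $C_0\sqrt{t_0}$, so $\Delta\le C\sqrt{t_0}$. If $t_0$ is small, Lemma 4.3, applied to $Q_{3\eta}\Subset Q_{2\eta}\Subset Q_\eta$, finishes $Q_{3\eta}$. This fixes $t_0$.

Suppose now that $S_1<\bar S$. If $\|Z\|_{L^2(Q_\eta)}+\Theta<\epsilon_1$, we conclude as in Case 1. Otherwise Lemma 3.2 applies, and Proposition 3.1 gives
$$\int|\Phi|\le C,\qquad\int\psi_1|\Phi|\ge c,\qquad|\operatorname{div}\Phi|\le C|\Phi| .$$
By Proposition 2.2, 3), and normality, in a neighbourhood of $\bar Q_\eta$ we can write
$$\Phi=e^{g}\prod_{j=1}^m(x-x_j),$$
after identifying $\Phi$ with a complex function. Here $m$ and the $C^{1/2}$ norm of $g$ are bounded.

Divide $Q_\eta$ into squares of side $d$. For $d$ small, all but a bounded number of them satisfy Assumption (A), with a constant $\Lambda_0$ depending on $d$. We treat these as the regular squares of Case 1. The others become tiles, with total relative cost at most $Cd^{1+\kappa}\le1/4$. $\square$

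*Proof of the upper bound in Theorem 1.1:* Let $\varepsilon$ be small. Truncate $u_0$ to a coefficient $u_1$ with $G(u_1)\in\mathcal L_{T-\varepsilon}$ and $\|u_1-u_0\|_\infty\le C\varepsilon$. Then $\|y_{u_1}-y_{u_0}\|_{L^1}\le C\varepsilon$. Let $Z$ be the field (2) of $y_{u_1}$ and its flux.

The initial tiles are Whitney squares of $\Omega$, of side at most $1$, with slack $\varepsilon$. Their defects vanish. Since $\Omega$ is Lipschitz, $\sum\ell^{1+\kappa}<\infty$. Hence $\sum\mathcal P\le C\varepsilon^{-1-\kappa}$.

Fix $m$, depending only on $q$, such that $(m/2-2)(1/2-1/q)\ge1$. At each generation, apply Proposition 5.1 to all tiles with $\ell\ge\varepsilon^m$. The process stops after at most
$$j_*=1+\frac{m\log(1/\varepsilon)}{\log(1/\eta_0)}$$
generations. We choose $\eta_0$ so small that $C_0^{\,j_*}\le C\varepsilon^{-\kappa}$, where $C_0\ge2$ is the constant in 3). At every generation, $s\ell\le\varepsilon$ and $\sum\mathcal P\le C\varepsilon^{-1-\kappa}$.

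Let $\mathrm D_j$ be the $\ell^2$ sum of the defects of all squares at generation $j$. By 3), $\mathrm D_{j+1}\le C_0\mathrm D_j+C\varepsilon$. Thus $\mathrm D_j\le C\varepsilon^{1-\kappa}$. By Lemma 2.1, $Z$ stays bounded in $L^2(\Omega)$. By 4), each generation changes $y$ in $L^1$ by at most
$$C\sum\big(\varepsilon\ell\|Z\|_{L^2(Q)}+\varepsilon\ell^3+\ell^2\mathrm d\big)\le C\varepsilon^{1-\kappa}.$$
So the final pair $(y,\sigma)$ satisfies $\|y-y_{u_0}\|_{L^1}\le Cj_*\varepsilon^{1-\kappa}$.

Let $u$ be the coefficient constructed on the finished squares, extended by $a$ to the rest of $\Omega$. Since $\mathcal E\ge\ell^2$, every processed tile satisfies $\ell s^{-1-\kappa}\le\varepsilon^{-3m\kappa}\mathcal P$. By 2), which also accounts for the jumps on the sides of the squares,
$$\int_\Omega|\nabla u|\le Cj_*\,\varepsilon^{-1-\kappa-3m\kappa}.$$
The remaining tiles have $\ell<\varepsilon^m$ and $\mathcal P\ge c\ell^{1+3\kappa}$. Their total area is therefore at most
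$$C\varepsilon^{m(1-3\kappa)-1-\kappa}\le C\varepsilon^{m/2-2}.$$
On the finished squares, $|\sigma-u\nabla y|^2\le C_0w(G(u),Z)$. On the remaining tiles we use Hölder's inequality and the $L^2$ bound on $Z$. Together these give $\|\sigma-u\nabla y\|_{L^{q/(q-1)}}\le C\varepsilon^{1-\kappa}$. Moreover,
$$\operatorname{div}\big(u\nabla(y_u-y)\big)=\operatorname{div}(\sigma-u\nabla y).$$
Proposition 2.2, 4), and duality yield $\|y_u-y\|_{L^1}\le C\varepsilon^{1-\kappa}$.

Since $j_*\le C\log(1/\varepsilon)$ and $\kappa$ is arbitrary, the estimate follows for large $R$. For bounded $R$, take $u\equiv a$. $\square$

## 6 Application to problem $(\mathcal{OC})$

We now deduce the upper bound of Theorem 1.2 and prove the two lower bounds. By the maximum principle, $\|y_u\|_\infty\le C\|f\|_\infty$ for all $u\in K$. Hence
$$|J(u)-J(u_0)|\le C\|y_u-y_{u_0}\|_{L^1}.$$
Theorem 1.1 with $R=\beta^{-1/2}$ gives $V(\beta)\le J(u_0)+C\beta^{1/2-\kappa}$ for every $u_0\in K$. Taking the infimum over $u_0$ proves the upper bound.

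**Lemma 6.1** *Let $f\neq0$. For every small $\ell>0$ there are $u_0\in K$ and a function $g$, with $\|g\|_\infty\le C$, such that for all $u\in K\cap BV(\Omega)$*
$$\int_\Omega g\,(y_{u_0}-y_u)\ge c\ell-C\ell^{3/2}\Big(\int_\Omega|\nabla u|\Big)^{1/2}.$$

*Proof:* Put $\alpha=(a^{-1}+b^{-1})/2$ and $\delta=(a^{-1}-b^{-1})/2$. Define $u_0$ by $1/u_0=\alpha+\delta\cos(x_1/\ell)$.

The states $y_u$, $u\in K$, are bounded in $H_0^1(\Omega)$ and satisfy $\int fy_u\ge c>0$. So their closure in $L^2$ is compact, and none of its elements has $\partial_1y=0$. Consequently $\int\zeta\,\partial_1y_{u_0}\ge c$ for some $\zeta$ in a fixed finite subset of $C_c^\infty(\Omega)$.

Let $g=-\ell^2\Delta\big(\zeta\sin(x_1/\ell)\big)$, where $\Delta$ is now the Laplacian. For every $u\in K$,
$$\int g\,y_u=\ell\int\zeta\cos(x_1/\ell)\,\partial_1y_u+O(\ell^2). \tag{20}$$
Let $p$ be a trigonometric polynomial with mean zero, $\tilde p$ a primitive of $p$, and $v$ a bounded smooth function. Testing (1) with $\ell\zeta v\,\tilde p(x_1/\ell)$ gives
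$$\Big|\int\zeta v\,p(x_1/\ell)\,u\,\partial_1y_u\Big|\le C\ell\big(1+\|\nabla v\|_{L^2(\operatorname{supp}\zeta)}\big). \tag{21}$$
For $u=u_0$, write $\partial_1y_{u_0}=(\alpha+\delta\cos(x_1/\ell))\,u_0\partial_1y_{u_0}$. Then (20) and (21), with $v=1$, give
$$\int g\,y_{u_0}=\frac{\delta\ell}{2\alpha}\int\zeta\,\partial_1y_{u_0}+O(\ell^2).$$
For $u\in K\cap BV(\Omega)$, let $v$ be the mollification of $1/u$ at scale $\ell$. On the support of $\zeta$,
$$\|v-1/u\|_2^2+\ell^2\|\nabla v\|_2^2\le C\ell\int_\Omega|\nabla u| .$$
Now (20) and (21) give $|\int g\,y_u|\le C\ell^2+C\ell^{3/2}(\int_\Omega|\nabla u|)^{1/2}$. The lemma follows. $\square$

Taking $\ell=c'/R$, with $c'$ small, proves the lower bound in Theorem 1.1.

For Theorem 1.2, take $y_d=y_{u_0}+g$, which is bounded independently of $\ell$. For every $u\in K\cap BV(\Omega)$,
$$J(u)+\beta\int_\Omega|\nabla u|-J(u_0)\ge2\int_\Omega g\,(y_{u_0}-y_u)+\beta\int_\Omega|\nabla u|\ge2c\ell-\frac{C\ell^3}\beta .$$
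Since $V(0)\le J(u_0)$, the choice $\ell=c'\beta^{1/2}$, with $c'$ small, gives $V(\beta)-V(0)\ge c\beta^{1/2}$. This completes the proof of both theorems.

**Remark 6.2** Let $y_d$ be bounded and $0<\beta\le1$. By Theorem 1.2, every solution $u_\beta$ of $(\mathcal{OC})$ satisfies
$$J(u_\beta)-\inf_KJ\le C\beta^{1/2-\kappa},\qquad\int_\Omega|\nabla u_\beta|\le C\beta^{-1/2-\kappa}.$$
Thus the regularized solutions form a minimizing family for the unregularized problem, with an explicit rate and an explicit bound on their variation.
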